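# The Linear Complementarity Problem, Large Perturbations, and Planar Zero-One P Matrices

Claude

*Autonomous unpublished manuscript*

#### Abstract

Adler and Verma reduce several classes of linear complementarity problems (LCP) to problems with P matrices or strictly copositive matrices by adding a very small multiple $\epsilon I$ of the identity. We ask how large $\epsilon$ must be before the perturbed problem becomes easy. We show that every LCP with a P matrix reduces in polynomial time to one with constant vector $(-1,\dots,-1)$ and matrix $A+I$, where $A$ is both a $P_0$ matrix and the adjacency matrix of a planar digraph with at most four arcs at each vertex. In particular, a pseudo-polynomial algorithm for the P matrix LCP would yield a polynomial one. We then fix $\Delta\ge3$ and $\epsilon>0$ and consider $A+\epsilon I$ for adjacency matrices $A$ with in-degrees and out-degrees at most $\Delta$. The problem is polynomial for $\epsilon\ge\Delta$. For $\epsilon<\Delta$ it is PPAD-complete, and its restriction to $P_0$ matrices $A$ is equivalent to the general P matrix LCP.

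## 1 Introduction

For a rational $n\times n$ matrix $M$ and a rational vector $q$, the linear complementarity problem is

$$\mathbf{LCP}(q,M):\qquad \text{find } z \text{ such that}\quad z\ge0,\quad Mz+q\ge0,\quad z^T(Mz+q)=0 .$$

We write $\mathbf{Y}\text{-}\mathbf{LCP}$ for this problem under the promise that $M$ belongs to a class $\mathbf Y$, and $e$ for the vector of ones. The classes we use are defined in Appendix A.

Adler and Verma [2] organize a number of semimonotone classes by means of the perturbation $M\mapsto M+\epsilon I$. Their hierarchy has two main branches. The copositive-plus and copositive-star problems reduce to $\mathbf C\text{-}\mathbf{LCP}$, which is $\mathcal{PPAD}$-complete. The problems with matrices in $\mathbf{P_0}\cap\mathbf{Q_0}$ reduce to $\mathbf P\text{-}\mathbf{LCP}$, whose complexity is open. Their $\epsilon$ has polynomial bit length, so it may be exponentially small. They close by observing that an arbitrarily small perturbation turns the $\mathcal{NP}$-complete $\mathbf{P_0}\text{-}\mathbf{LCP}$ into a problem that is believed to be much easier.

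What does a *large* perturbation achieve? Once $\epsilon$ reaches the spectral norm of $M$, the matrix $M+\epsilon I$ is positive semidefinite and the problem is polynomial. For $M\in\mathbf{P_0}$ one might hope that a fixed fraction of the norm is enough. Discounted stochastic games, a standard source of P matrices, behave in this way: they are polynomial for every fixed discount factor [10].

We show that such a perturbation does not help, even for very special matrices.

- $\mathbf P\text{-}\mathbf{LCP}$ is equivalent to $\mathbf{LCP}(-e,A+I)$, where $A$ is the adjacency matrix of a planar digraph with at most three arcs at each vertex and $A+I\in\mathbf P$ (Theorem 4.4).
- With four arcs at each vertex, we may require that $A$ itself belongs to $\mathbf{P_0}$ (Theorem 5.2).
- Fix $\Delta\ge3$ and a rational $\epsilon$ with $0<\epsilon<\Delta$. For adjacency matrices $A\in\mathbf{P_0}$ with in-degrees and out-degrees at most $\Delta$, $\mathbf{LCP}(q,A+\epsilon I)$ is equivalent to $\mathbf P\text{-}\mathbf{LCP}$. For $\epsilon\ge\Delta$ it is polynomial (Theorem 5.3).

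When the condition on the minors is dropped, each of these three problems equivalent to $\mathbf P\text{-}\mathbf{LCP}$ becomes $\mathcal{PPAD}$-complete.

For $\mathcal{PPAD}$-complete problems, normal forms of this kind are familiar. Bimatrix games remain hard with zero-one payoffs [1] and with sparse payoffs [4]. Papadimitriou and Peng [15] proved that $\mathbf{LCP}(-e,A+I)$, viewed as a public goods game, is $\mathcal{PPAD}$-hard for general digraphs. We know of no earlier sparse, planar or zero-one normal form for $\mathbf P\text{-}\mathbf{LCP}$. The closest work is that of Borzechowski et al. [3], who prove it equivalent to its generalized version, to a system of Bellman equations and to a geometric problem, all with unrestricted rational data. The problem lies in the class UEOPL [7], and it is polynomial for tridiagonal and Hessenberg matrices [9]. Interior point methods solve it in time polynomial in the input size and the handicap [11, 13], or the optimally rescaled handicap [6].

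The difficulty is to preserve the signs of all the principal minors. Suppose that $Mz$ is computed by auxiliary complementary variables in the usual way. Omitting some of them from a principal submatrix then erases individual entries of $M$, which can destroy the P property. For example, erasing the entries $(1,2)$ and $(2,1)$ of the $3\times3$ positive definite matrix $I+3ee^T$ leaves determinant $-8$.

We use two devices to avoid this. In section 3, a lexicographic scaling makes a P matrix behave like a positive definite one on all the subspaces created by a planar drawing. In section 4, all the arithmetic for one variable is placed on a feedback loop of gain exactly one, so that omitting any vertex of the loop acts like deleting the whole variable. Section 5 enlarges the perturbation, and section 6 lists some consequences.

Several ingredients are standard. These are crossing two wires by means of their sum (compare [14]), replacing a vertex by a cycle of copies (compare [12]), writing coefficients in binary along a chain of halvings [16], and building arithmetic gates from small digraphs [15].

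## 2 Reductions and Adjacency Matrices

A *reduction* consists of a polynomial time map of instances that respects the promises, and a polynomial time map that turns any solution of the new instance into a solution of the old one. Two problems are *equivalent* if each reduces to the other. After clearing denominators we may assume that $q$ and $M$ are integral.

We use the following standard facts (see [5], chapter 3). If $M\in\mathbf P$, then $\mathbf{LCP}(q,M)$ has exactly one solution. A matrix $M$ belongs to $\mathbf{P_0}$ if and only if $\det(M+D)>0$ for every positive diagonal matrix $D$, and in that case $M+D\in\mathbf P$. The determinant of an empty matrix is $1$.

The digraph $G(M)$ has an arc $j\to i$ whenever $i\ne j$ and $M_{ij}\ne0$. The *degree* of a vertex is the total number of arcs that enter or leave it. An *adjacency matrix* is a zero-one matrix with zero diagonal. We call a digraph *thin* if it is planar, its degrees are at most 3, and its in-degrees and out-degrees are at most 2. In a plane drawing, the arcs entering a vertex of degree at most 3 are consecutive in the cyclic order, and so are the arcs leaving it.

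Write $a^+=\max(a,0)$. If $A$ is an adjacency matrix and $\epsilon>0$, then $x$ solves $\mathbf{LCP}(q,A+\epsilon I)$ if and only if

$$\epsilon x_v=\Big(-q_v-\sum_{u\to v}x_u\Big)^+\qquad\text{for every vertex } v. \tag{1}$$

We call $x_v$ the *value* of $v$. Since $A+\epsilon I$ is strictly copositive, this problem belongs to $\mathcal{PPAD}$ ([2], section 3).

## 3 Reduction to Planar P Matrices

We say that $M$ is *positive on* a subspace $V$ if $\det(C^TMC)>0$, where the columns of $C$ form a basis of $V$. The choice of basis does not matter. Thus $M\in\mathbf P$ if and only if $M$ is positive on every coordinate subspace.

The first lemma introduces new variables $x=Bz$ and enforces this relation by a penalty.

**Lemma 3.1** Let $q,M$ be integral of order $n$. Let $B\in\{0,1\}^{N\times n}$ have all $n$ unit vectors among its rows. Let $S,\tilde M,\tilde q$ be integral of order $N$, with entries of absolute value at most $\mu$, where $\mu$ is a positive integer. Suppose that

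- (a) $SB=0$, $B^TS=0$, and $x^TSx>0$ for every $x$ outside the range of $B$;
- (b) $B^T\tilde MB=M$ and $B^T\tilde q=q$;
- (c) for every $\alpha\subseteq\{1,\dots,N\}$, $M$ is positive on $V_\alpha=\{z\mid (Bz)_i=0 \text{ for all } i\notin\alpha\}$.

Put $K_0=1+N!(2\mu)^N$. Then $K_0S+\tilde M\in\mathbf P$, and the solution of $\mathbf{LCP}(\tilde q,K_0S+\tilde M)$ yields a solution of $\mathbf{LCP}(q,M)$ in polynomial time.

#### Proof

Let $M_K=KS+\tilde M$. Every minor of the matrix $(M_K,\tilde q)$ is an integer polynomial in $K$, and the absolute values of its coefficients sum to less than $K_0$. Hence its sign is constant for $K\ge K_0$.

Fix $\alpha$. Let the columns of $C$ be a basis of $V_\alpha$, and let $U$ consist of the rows of $BC$ indexed by $\alpha$. The other rows of $BC$ vanish, so the columns of $U$ are independent. Let the columns of $W$ be a basis of the orthogonal complement of the range of $U$ in $\mathbb R^\alpha$.

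By (a), $S_{\alpha\alpha}U=0$ and $U^TS_{\alpha\alpha}=0$. Also by (a), the quadratic form of $W^TS_{\alpha\alpha}W$ is positive definite, so this matrix has a positive determinant. Using (b), as $K\to\infty$ we get

$$\begin{pmatrix}U^T\\ W^T/K\end{pmatrix}(M_K)_{\alpha\alpha}\begin{pmatrix}U&W\end{pmatrix}\longrightarrow\begin{pmatrix}C^TMC&U^T\tilde M_{\alpha\alpha}W\\0&W^TS_{\alpha\alpha}W\end{pmatrix}. \tag{2}$$

By (c), the limit has a positive determinant. So $\det(M_K)_{\alpha\alpha}>0$ for large $K$, and therefore for all $K\ge K_0$.

Now let $\alpha$ be the support of the solution of $\mathbf{LCP}(\tilde q,M_{K_0})$. Define $x(K)$ to be $-((M_K)_{\alpha\alpha})^{-1}\tilde q_\alpha$ on $\alpha$ and zero elsewhere. Up to fixed signs, its entries on $\alpha$ and the entries of $M_Kx(K)+\tilde q$ outside $\alpha$ are ratios of minors of $(M_K,\tilde q)$. Hence $x(K)$ solves $\mathbf{LCP}(\tilde q,M_K)$ for all $K\ge K_0$.

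Write $x_\alpha(K)=U\xi+W\eta$. Then $(\xi,\eta)$ solves a linear system whose matrix is the left side of (2) and whose right side tends to $(-C^Tq,0)$. It follows that $x(K)\to Bz$, where

$$z=-C(C^TMC)^{-1}C^Tq .$$

Since $Bz\ge0$, we have $z\ge0$. Next,

$$0\le B^T(M_Kx(K)+\tilde q)=B^T\tilde Mx(K)+q\longrightarrow Mz+q .$$

Finally, $C^T(Mz+q)=0$ gives $z^T(Mz+q)=0$. The vector $z$ is computed from $\alpha$ by linear algebra. ∎

A crossing will introduce a variable equal to $z_i+z_j$, so condition (c) will involve more than coordinate subspaces. A scaling takes care of this.

**Lemma 3.2** Let $M\in\mathbf P$ be integral, and let $\mu$ be the largest absolute value of its entries. Put $t=1+n\cdot n!\,(4\mu)^n$ and $\Lambda=\mathrm{diag}(t,t^2,\dots,t^n)$. Then $\Lambda M\Lambda$ is positive on every subspace defined by equations of the forms $z_i=0$ and $z_i+z_j=0$.

#### Proof

Join $i$ and $j$ whenever $z_i+z_j=0$ is one of the equations. On each connected component, the solutions form either $\{0\}$ or a line spanned by a $\pm1$ vector. So the subspace has a basis $c^1,\dots,c^k$ of $\{0,\pm1\}$ vectors with disjoint supports. We may assume that $k\ge1$.

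Let $i_l$ be the largest index in the support of $c^l$, and choose the sign of $c^l$ so that this entry is $1$. Then $u^l=t^{-i_l}\Lambda c^l$ differs from the $i_l$-th unit vector by at most $\tau=1/(t-1)$ in the 1-norm. Hence $(u^l)^TMu^m$ differs from $M_{i_li_m}$ by at most $3\mu\tau$, and its absolute value is at most $4\mu$. The determinant of $\big((u^l)^TMu^m\big)_{l,m}$ therefore differs from a principal minor of $M$ by at most

$$k!\cdot k\cdot3\mu\tau\,(4\mu)^{k-1}<1 .$$

That minor is a positive integer, so the determinant is positive. This is the required inequality for the basis $t^{-i_l}c^l$. ∎

Two applications of Lemma 3.1 now give the first normal form.

**Proposition 3.3** $\mathbf P\text{-}\mathbf{LCP}$ reduces to its special case in which the data are integral and $G(M)$ is planar with degrees at most 3.

#### Proof

We may assume that $n\ge2$. A vector $z$ solves $\mathbf{LCP}(\Lambda q,\Lambda M\Lambda)$ if and only if $\Lambda z$ solves $\mathbf{LCP}(q,M)$. So we may also assume that $M$ is positive on all the subspaces of Lemma 3.2.

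*Planarity.* Take $n$ lines in the plane, no two parallel and no three concurrent, for example $y=ix+i^2$ for $i=1,\dots,n$. The crossings cut each line into $n$ pieces. Introduce one variable for each piece and one for each crossing. Let $Bz$ have the entry $z_i$ on every piece of line $i$, and the entry $z_i+z_j$ at the crossing of lines $i$ and $j$.

Suppose that the pieces $a,a'$ of line $i$ and $b,b'$ of line $j$ meet at the crossing $c$. Let $S$ be the symmetric matrix of the quadratic form obtained by summing

$$\sum_{u\in\{a,a'\}}\ \sum_{v\in\{b,b'\}}(x_c-x_u-x_v)^2$$

over all crossings. This form vanishes exactly on the range of $B$, so (a) holds.

At each crossing put $\tilde M_{ab}=M_{ij}$ and $\tilde M_{ba}=M_{ji}$. On one piece $u$ of each line $i$ put $\tilde M_{uu}=M_{ii}$ and $\tilde q_u=q_i$. All other entries are zero. Then (b) holds, and (c) follows from our assumption on $M$.

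Draw the vertex of a crossing at that crossing, and the vertex of a piece at an interior point of that piece. An arc of $G(K_0S+\tilde M)$ either runs along a line from a crossing to an adjacent piece, or joins points on two consecutive sides of a convex cell of the arrangement. Such segments do not cross, and opposite arcs can be drawn side by side. By Lemma 3.1 we may thus assume that $M\in\mathbf P$ and that $G(M)$ is planar.

*Degrees.* Replace each vertex $i$, of degree $d$ say, by a directed cycle of $\max(d,3)$ vertices on a small circle. Attach each of its $d$ arcs to a different vertex of the cycle, keeping the drawing plane.

Let $Bz$ equal $z_i$ throughout cycle $i$. Let $\Pi$ be the permutation matrix of the cycles, and put $S=I-\Pi$. Since $x^TSx=\frac12\|x-\Pi x\|^2$, condition (a) holds. Place each off-diagonal $M_{ij}$ in $\tilde M$ at the position of the reattached arc, and place $M_{ii}$ and $q_i$ at one vertex of cycle $i$. Then (b) holds. Every $V_\alpha$ is a coordinate subspace, so (c) holds too. The matrix given by Lemma 3.1 has the required digraph.

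All the numbers used have polynomial bit length. ∎

## 4 Reduction to Zero-One P Matrices

In this section we use (1) with $\epsilon=1$ and constant vector $-e$, so all values lie in $[0,1]$.

A *stage* is one of the four small digraphs below. Its vertex $v_1$ receives an arc from a vertex of value $s$. An adder or subtractor also receives a second arc, called a *tap*, from a vertex of value $t$. The vertex with the highest index is the *output*.

| Stage | Arcs | Tap enters | Value of the output |
|---|---|---|---|
| halver | $v_1\to v_2\to\dots\to v_6$ and $v_4\to v_2$ | none | $s/2$ |
| doubler | $v_1\to v_2\to v_3\to v_4$ and $v_1\to v_2'\to v_3$ | none | $\min(1,2s)$ |
| adder | $v_1\to v_2$ | $v_1$ | $\min(1,s+t)$ |
| subtractor | $v_1\to v_2$ | $v_2$ | $(s-t)^+$ |

In each stage, (1) determines all the values from $s$ and $t$. For the halver, it gives $x_{v_4}=x_{v_2}=(s-x_{v_4})^+$, so $x_{v_2}=s/2$. The other three stages are acyclic.

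Stages are joined in series by letting the output of one feed the next. Given an integer $h\ge2$, we use three kinds of series.

- A *valley* consists of $h$ halvers followed by $h$ doublers. If it is fed the value $s$, its $k$-th halver outputs $2^{-k}s$ and its last doubler outputs $s$.
- A *source* is a vertex with no entering arcs, followed by $h$ halvers. Its $k$-th halver outputs $2^{-k}s$ with $s=1$.
- Let $c=\pm\sum_{k\in F}2^{-k}$, where $F\subseteq\{1,\dots,h\}$. A *receiver for $c$* is a series of $|F|$ adders if $c>0$, or $|F|$ subtractors if $c<0$. Their taps come, in any order, from the outputs of the halvers $k\in F$ of one valley or source. The receiver adds $cs$ to the value passing through it, provided that the running total stays in $[0,1]$.

Let $q,M$ be as in Proposition 3.3, and let $\mu$ be the largest absolute value of their entries. Put $H=n!\mu^n$, and let $\delta=2^{-\ell}$ be the largest power of two with

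$$\delta\le\frac1{2^{n+3}H}.$$

Put $p=\delta q$ and $h=2\ell$. The solution of $\mathbf{LCP}(p,M)$ is $\delta$ times that of $\mathbf{LCP}(q,M)$.

For each index $i$ we build a closed series of stages, the *ring* $R_i$. It has four parts, in this order:

1. a valley for each arc $i\to j$ of $G(M)$, followed by a valley for the entry $M_{ii}$;
2. a receiver for $\frac14-\delta p_i$, tapping a source of its own;
3. a receiver for $-\delta M_{ii}$, tapping the valley for $M_{ii}$, followed, for each arc $j\to i$, by a receiver for $-\delta M_{ij}$, tapping the valley for that arc in $R_j$;
4. a receiver for $-\frac14$, which is a single subtractor, tapping a source of its own.

The output $r_i$ of the last subtractor is the *root* of $R_i$, and it feeds the first valley. Let $A$ be the adjacency matrix of the digraph formed by all the rings and sources. Its order is polynomial in the size of $q,M$.

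**Lemma 4.1** The valleys, receivers and taps can be ordered so that $G(A)$ is thin.

#### Proof

Taps start only at outputs of halvers, and at most one starts at each. The bounds on the degrees then follow from the table.

Take a plane drawing of $G(M)$ and lay $R_i$ along a small circle around vertex $i$. The arcs leaving $i$ are consecutive, and so are those entering it. We can therefore order the valleys and receivers so that each one that belongs to an arc faces that arc. Every stage can be drawn in a narrow strip along the circle, with the endpoints of its taps accessible from both sides.

The taps that belong to an arc of $G(M)$ run parallel to that arc, and they are assigned to the stages of the receiver in the order in which they arrive. The taps for $M_{ii}$ are nested inside the circle. Each source lies just outside the circle, alongside its receiver. No two arcs cross. ∎

**Lemma 4.2** Let $z$ solve $\mathbf{LCP}(p,M)$. Then $\mathbf{LCP}(-e,A+I)$ has a solution in which each root $r_i$ has the value $z_i$.

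#### Proof

By Cramer's rule, $0\le z_i\le\delta H\le\frac1{16}$. Since $n\mu\le H$, we also have $\delta|p_i|\le\frac1{16}$ and $\delta\sum_j|M_{ij}|z_j\le\frac1{16}$.

Give $r_i$ the value $z_i$. Evaluate the sources and valleys by (1), and then the receivers. Part 1 of $R_i$ outputs $z_i$. Part 2 raises this value monotonically to $z_i+\frac14-\delta p_i$. In part 3 the running total stays in $[\frac18,\frac7{16}]$. So no truncation occurs before part 4, and that part outputs

$$\big(z_i-\delta(Mz+p)_i\big)^+ .$$

This equals $z_i$ because $z$ solves $\mathbf{LCP}(p,M)$. Hence (1) holds at the roots as well. ∎

**Lemma 4.3** $A+I\in\mathbf P$.

#### Proof

Let $\alpha$ be a set of vertices. Put $\rho=\{i\mid r_i\in\alpha\}$, and let $\omega$ be the set of vertices of $\alpha$ that are not roots.

Every tap enters one of the parts 2–4 of a ring, and a directed path can leave these parts only through the root. So the only directed cycles that avoid the roots are the triangles of the halvers. It follows that $(A+I)_{\omega\omega}$ is block triangular after reordering, and that each diagonal block has determinant $1$ or $2$. It remains to show that its Schur complement in $(A+I)_{\alpha\alpha}$ has a positive determinant.

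This Schur complement is $I-T$, where $T$ is the following linear map on $\mathbb R^\rho$. Given $y$, put $x_{r_i}=y_i$ for $i\in\rho$ and $x_v=0$ for $v\notin\alpha$. Solve the linear equations

$$x_v=-\sum_{u\to v}x_u\qquad(v\in\omega),$$

and set $(Ty)_i=-\sum_{u\to r_i}x_u$.

In these equations every vertex of a source has the value zero. Call a stage or a ring *intact* if all its vertices lie in $\alpha$. Direct substitution gives the output of each stage as a linear function of its inputs.

| Stage | Output if intact | Possible outputs otherwise |
|---|---|---|
| halver | $s/2$ | $0$ |
| doubler | $2s$ | $s$ or $0$ |
| adder | $s+t$ | $0$ |
| subtractor | $s-t$ | $-t$ or $0$ |

Let $\gamma_i$ be the product of the coefficients of $s$ over the stages of $R_i$. Then $\gamma_i=1$ if $R_i$ is intact, and $0\le\gamma_i\le\frac12$ otherwise.

For $j\in\rho$, a tap from the $k$-th halver of a valley of $R_j$ carries $y_j$ times a factor in $[0,2^{-k}]$. For $j\notin\rho$ it carries zero. The value of a tap reaches the root of the receiving ring with a coefficient $0$ or $\pm1$. Therefore

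$$I-T=\mathrm{diag}(d_i)+\delta M',\qquad d_i=1-\gamma_i,$$

where $|M'_{ij}|\le|M_{ij}|$ for all $i,j\in\rho$, and $M'_{ij}=M_{ij}$ whenever $R_i$ and $R_j$ are intact.

Let $\beta\subseteq\rho$ index the intact rings. Then $d_i=0$ on $\beta$ and $d_i\ge\frac12$ on $\rho\setminus\beta$. Expanding the determinant in the $d_i$ gives

$$\frac{\det(I-T)}{\delta^{|\beta|}\prod_{i\in\rho\setminus\beta}d_i}=\det M_{\beta\beta}+\sum_{\beta\subsetneq J\subseteq\rho}\det M'_{JJ}\prod_{i\in J\setminus\beta}\frac{\delta}{d_i}.$$

The first term is a positive integer. The sum has fewer than $2^n$ terms, each of absolute value at most $2\delta H$. So the right side is at least $1-2^{n+1}\delta H\ge\frac34$. ∎

By Lemma 4.3, the solution exhibited in Lemma 4.2 is the only one. Dividing its values at the roots by $\delta$ solves $\mathbf{LCP}(q,M)$. Together with Proposition 3.3 and Lemma 4.1, this proves

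**Theorem 4.4** $\mathbf P\text{-}\mathbf{LCP}$ is equivalent to $\mathbf{LCP}(-e,A+I)$, where $A$ is the adjacency matrix of a thin digraph and it is promised that $A+I\in\mathbf P$.

Without the promise the same problem is $\mathcal{PPAD}$-complete, as we show in Appendix B.

## 5 Large Perturbations

The matrix $A$ of Theorem 4.4 need not belong to $\mathbf{P_0}$. To obtain this property we replace each vertex by a long amplifier with negative feedback. A fixed perturbation of the new matrix then acts as an exponentially small perturbation of the old one.

Let $A$ be any adjacency matrix of order $n$, put $M=A+I$, and let $\epsilon>0$ be rational. Choose $m\ge1$ and positive integers $d_0,\dots,d_{2m}$ with

$$d_0=d_{2m}=1,\qquad d_k\ge\epsilon\quad(1\le k\le2m-1).$$

Replace each vertex $v$ by layers $0,\dots,2m$ of sizes $d_0,\dots,d_{2m}$, with all arcs from each layer to the next. Let $a_v$ be the vertex of layer $0$, and let $o_v$ be the vertex of layer $2m$. Add an arc $o_u\to a_v$ whenever $M_{vu}=1$, including the case $u=v$. Let $\hat A$ be the resulting adjacency matrix.

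Define $\hat q$ to be $-1$ on layer $0$, $-\epsilon$ on the odd layers, and $-d_{k-1}$ on each even layer $k\ge2$. Put

$$K=\frac1{\epsilon^2}\prod_{k=1}^{2m-1}\frac{d_k}{\epsilon}.$$

**Lemma 5.1**

- (i) If $M\in\mathbf P$, then $\hat A\in\mathbf{P_0}$.
- (ii) If $K>(n+1)!$, then any solution of $\mathbf{LCP}(\hat q,\hat A+\epsilon I)$ yields a solution of $\mathbf{LCP}(-e,M)$ in polynomial time, whether or not $M\in\mathbf P$.

#### Proof

(i) Let $D$ be a positive diagonal matrix. The vertices other than the $o_v$ induce an acyclic digraph, so their block in $\hat A+D$ has a positive determinant.

To compute the Schur complement of this block, give $o_v$ the value $y_v$ and solve $D_{ww}x_w=-\sum_{u\to w}x_u$ at all the other vertices $w$. For $k<2m$, each value in layer $k$ of $v$ is $(-1)^{k+1}(My)_v$ times a positive constant. Since $2m-1$ is odd, the Schur complement is $D'+\Gamma M$ for some positive diagonal matrices $D'$ and $\Gamma$. Its determinant is $\det\Gamma\cdot\det(M+\Gamma^{-1}D')>0$. Thus $\det(\hat A+D)>0$ for every $D$.

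(ii) Take a solution, and let $y_v$ be the value of $o_v$. Fix $v$ and put $\sigma=(1-(My)_v)^+$. By (1), the vertices in layer $k$ of $v$ have a common value $x_k$, and $x_0=\sigma/\epsilon$. Put $s_k=1-x_k$ for odd $k$, and $s_k=x_k$ for even $k\ge2$. Then (1) gives $s_1=\min(1,\sigma/\epsilon^2)$ and, for $k\ge2$,

$$s_k=\frac{d_{k-1}}\epsilon s_{k-1}\quad(k\text{ even}),\qquad s_k=\min\Big(1,\frac{d_{k-1}}\epsilon s_{k-1}\Big)\quad(k\text{ odd}).$$

Suppose that some $s_k\ge1$. All the factors $d_{k-1}/\epsilon$ here are at least $1$, so $y_v=s_{2m}\ge1$. Since $M\ge0$ and $M_{vv}=1$, this gives $\sigma=0$. Then every $s_k$ is zero, a contradiction.

So no truncation occurs, and

$$y=K(e-My)^+,\qquad 0\le y\le e .$$

In other words, $y$ solves $\mathbf{LCP}(-e,M+K^{-1}I)$.

We remove this small perturbation by linear programming, as in [2], section 4. Let $\alpha$ be the support of $y$, and minimize $t$ subject to

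$$z\ge0,\quad t\ge0,\quad Mz+te\ge e,\quad (Mz)_v\le1\ \ (v\in\alpha),\quad z_v=0\ \ (v\notin\alpha).$$

The point $(y,1/K)$ is feasible. By Cramer's rule, at any vertex of the feasible region $t$ is either zero or at least $1/(n+1)!$. Hence the minimum is zero, and an optimal $z$ solves $\mathbf{LCP}(-e,M)$. ∎

Two choices of the layer sizes give the main results.

**Theorem 5.2** Consider $\mathbf{LCP}(-e,A+I)$, where $A$ is the adjacency matrix of a planar digraph with degrees at most 4. This problem is $\mathcal{PPAD}$-complete. Under the promise $A\in\mathbf{P_0}$, it is equivalent to $\mathbf P\text{-}\mathbf{LCP}$.

#### Proof

The first claim follows from Proposition B.1 and the membership in $\mathcal{PPAD}$ noted in section 2. Under the promise, the problem is a special case of $\mathbf P\text{-}\mathbf{LCP}$.

Conversely, take an instance as in Theorem 4.4. Apply Lemma 5.1 with $\epsilon=1$, with $d_k=1$ for odd $k$, and with $d_k=2$ for even $k$ between $2$ and $2m-2$. Then $\hat q=-e$ and $K=2^{m-1}$, so a polynomially bounded $m$ suffices.

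At most three arcs enter $a_v$ and one leaves it. One arc enters $o_v$ and at most three leave it. Every other vertex has at most two entering and two leaving arcs.

In a plane drawing of the thin digraph, the arcs entering $v$ are consecutive. So $v$ can be split into an arc from $a_v$ to $o_v$ without creating a crossing. Replace this arc by the layers, which form a chain of arcs and quadrilaterals, and draw $o_v\to a_v$ alongside. The result is planar. ∎

**Theorem 5.3** Fix an integer $\Delta\ge3$ and a rational $\epsilon>0$. Consider $\mathbf{LCP}(q,A+\epsilon I)$, where $A$ is the adjacency matrix of a digraph, not necessarily planar, with in-degrees and out-degrees at most $\Delta$.

- (i) If $\epsilon\ge\Delta$, the problem is solvable in polynomial time.
- (ii) If $\epsilon<\Delta$, the problem is $\mathcal{PPAD}$-complete, and under the promise $A\in\mathbf{P_0}$ it is equivalent to $\mathbf P\text{-}\mathbf{LCP}$. Both statements hold even when the entries of $q$ lie in $\{-1,-\epsilon,-\Delta\}$.

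#### Proof

(i) For every $x$,

$$x^TAx\ge-\tfrac12\sum_{u\to v}(x_u^2+x_v^2)\ge-\Delta\|x\|^2 .$$

So $A+\epsilon I\in\mathbf{PSD}$, and $\mathbf{PSD}\text{-}\mathbf{LCP}$ is polynomial (see [11]).

(ii) The problem belongs to $\mathcal{PPAD}$, and under the promise it is a special case of $\mathbf P\text{-}\mathbf{LCP}$. For the converse directions, take a thin digraph from Proposition B.1 or from Theorem 4.4, respectively. Apply Lemma 5.1 with $d_k=\Delta$ for $1\le k\le2m-1$. Then $K=\epsilon^{-2}(\Delta/\epsilon)^{2m-1}$, so a polynomially bounded $m$ suffices. The in-degree of $a_v$ and the out-degree of $o_v$ are at most $3\le\Delta$. All other in-degrees and out-degrees are at most $\Delta$. ∎

## 6 Discussion

We first record three consequences for general matrices. Here $\|M\|$ is the spectral norm.

**Corollary 6.1**

- (i) $(\mathbf C\cap\mathbf P)\text{-}\mathbf{LCP}$ is equivalent to $\mathbf P\text{-}\mathbf{LCP}$.
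- (ii) If $\mathbf P\text{-}\mathbf{LCP}$ with integral data can be solved in time polynomial in $n$ and the largest absolute value of an entry, then it can be solved in polynomial time.
- (iii) For every fixed $\theta<1$, $\mathbf P\text{-}\mathbf{LCP}$ reduces to $\mathbf{LCP}(q,M+\epsilon I)$ with $M\in\mathbf{P_0}$ and $\epsilon\ge\theta\|M\|$.

#### Proof

The matrices $A+I$ of Theorem 4.4 are strictly copositive and have zero-one entries. This gives (i) and (ii). For (iii), use Theorem 5.3 with $\Delta=3$ and a positive rational $\epsilon$ with $3\theta\le\epsilon<3$. A zero-one matrix whose row and column sums are at most 3 has norm at most 3. ∎

The two main branches of the hierarchy in [2] both generalize the positive semidefinite matrices. By (i), their intersection already carries the full difficulty of $\mathbf P\text{-}\mathbf{LCP}$. By (iii), the trivial condition $\epsilon\ge\|M\|$ for polynomial solvability cannot be relaxed by any constant factor on $\mathbf{P_0}$, unless $\mathbf P\text{-}\mathbf{LCP}$ is itself polynomial.

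Theorem 5.2 gives the two branches a common form. Each is the problem of solving

$$x_v=\Big(1-\sum_{u\to v}x_u\Big)^+$$

on a planar digraph with degrees at most 4, and they differ only in the promise $A\in\mathbf{P_0}$. The problems that [2] reduces to $\mathbf P\text{-}\mathbf{LCP}$, as well as simple stochastic games [8, 3], reduce to the version with the promise. Conjecture 2 of [2] states that $\mathbf P\text{-}\mathbf{LCP}$ is not $\mathcal{PPAD}$-complete. It is therefore equivalent to a statement about unweighted planar digraphs: the version without the promise does not reduce to the version with it.

We leave two questions open. Theorem 5.3 does not cover $\Delta=2$, because the vertex $a_v$ needs room for two inputs and a feedback arc. Also, as in [2] and [3], we have treated $\mathbf P\text{-}\mathbf{LCP}$ as a promise problem. We have not proved the corresponding equivalences for the total version, in which a nonpositive principal minor is accepted as an answer.

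# Appendices

## A Classes of Matrices

Symmetry is not assumed in any of the following definitions.

- $\mathbf P$: every principal minor of $M$ is positive.
- $\mathbf{P_0}$: every principal minor of $M$ is nonnegative.
- $\mathbf{PSD}$: $x^TMx\ge0$ for all $x$.
- $\mathbf C$ (strictly copositive): $x^TMx>0$ for all nonzero $x\ge0$.
- $\mathbf{Q_0}$: $\mathbf{LCP}(q,M)$ is solvable whenever some $z\ge0$ satisfies $Mz+q\ge0$.

## B $\mathbf{LCP}(-e,A+I)$ is $\mathcal{PPAD}$-complete for Thin Digraphs

Papadimitriou and Peng ([15], Theorem 5.1) consider the game on a general digraph in which the best response of vertex $v$ is $(1-\sum_{u\to v}x_u)^+$. They prove that finding a pure equilibrium is $\mathcal{PPAD}$-hard, even with an inverse polynomial error. By (1), the exact equilibria are the solutions of $\mathbf{LCP}(-e,A+I)$. Since no minors have to be controlled, the stages of section 4 give a short reduction to thin digraphs.

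**Proposition B.1** $\mathbf{LCP}(-e,A+I)$ is $\mathcal{PPAD}$-complete for adjacency matrices $A$ of thin digraphs.

#### Proof

Membership was noted in section 2. For hardness, start from an arbitrary digraph.

If a vertex $v$ has $d\ge2$ entering arcs, lead them into a series of $d-1$ adders and let the last adder feed $v$. The series outputs $\min(1,\sum_{u\to v}x_u)$, so the equation for $x_v$ is unchanged. If $v$ has $d'$ leaving arcs, append to $v$ a directed path of $2d'$ new vertices. Every second vertex of this path has the value $x_v$, and we start one of the $d'$ arcs at each of them. The degrees are now those of a thin digraph.

Draw the digraph with polynomially many crossings, each involving two arcs. Consider a crossing of arcs that carry $s$ on the left and $t$ on the right. Pass both values through halvers, and place an adder between them to compute $c=s/2+t/2$. Use a subtractor on the left to compute $c-s/2$, and one on the right to compute $c-t/2$. Follow each subtractor by a doubler.

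This replacement is planar and respects the bounds on the degrees. In every solution it outputs $t$ on the left and $s$ on the right. After all the crossings have been replaced, the digraph is thin, and every solution restricts to a solution for the original digraph. ∎
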